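# Compact Formulations of the Angular Constrained Minimum Spanning Tree Problem Need Θ(n log n) Integer Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in the plane and an angle $\alpha$, the Angular Constrained Minimum Spanning Tree Problem ($\alpha$-MSTP) asks for a shortest spanning tree whose edges at each point fit in a sector of angle $\alpha$. Da Cunha reduced the number of integer variables in an extended formulation of the problem from $3\binom n2$ to $\binom n2$. We determine how far this reduction can go for mixed integer linear formulations that describe the convex hull of the feasible trees, and hence are valid for all edge weights. A logarithmic encoding needs only $n\lceil\log_2(n-1)\rceil$ binary variables. Our main result is a matching lower bound. For each fixed $\alpha\in(0,2\pi)$, there are point sets on which every formulation of polynomial size needs $\Omega(n\log n)$ integer variables, even if these are unbounded. For binary variables, the bound holds up to size $2^{n^{1/100}}$. The polytope has extension complexity $2^{O(n)}$, so the usual reduction to extension complexity cannot give more than a linear bound. We show instead that every large subfamily of certain feasible trees contains a copy of the matching problem.

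## 1. Introduction

Let $V$ be a set of $n$ points in the plane, $G=(V,E)$ the complete graph on them, $m=|E|$, and $\alpha\in(0,2\pi]$. A spanning tree of $G$ is an *$\alpha$-spanning tree* ($\alpha$-ST) if the edges at each vertex lie in a closed sector of angle $\alpha$ with apex at that vertex. The Angular Constrained Minimum Spanning Tree Problem ($\alpha$-MSTP) asks for an $\alpha$-ST of least Euclidean length. The sectors model directional antennas, and two points can communicate when each lies in the sector of the other.

Aschner and Katz [1] introduced the problem and proved it NP-hard for $\alpha\in\{2\pi/3,\pi\}$. Approximation ratios of $4$ for $\alpha=2\pi/3$ and $10$ for $\alpha=\pi/2$ were obtained later [2, 5]. Da Cunha and Lucena [9] began the study of integer programming (IP) formulations. Their formulation $\mathcal F_{xy}$ has $3m$ binary variables, of which $m$ select edges and $2m$ orient antennas. Da Cunha [8] showed that the orientation variables may be continuous. Both of his improved formulations, $\mathcal F_{xy}^*$ and $\mathcal F_x^{++}$, have $m$ binary variables.

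It is natural to ask how many integer variables are really needed. For the matching polytope, Hildebrand, Weismantel and Zenklusen [15] proved that formulations of polynomial size need $\Omega(\sqrt{n/\log n})$. Cevallos, Weltge and Zenklusen [7] raised this to $\Omega(n/\log n)$ and also covered the cut and traveling salesman polytopes. Schade, Sinha and Weltge [21] obtained $\Omega(n/\log^2n)$ for stable set and knapsack polytopes. We know of no earlier bound of this kind for $\alpha$-MSTP.

### 1.1. Our contribution

We work in the model of [7]. A formulation may depend arbitrarily on $V$ and $\alpha$, and it may leave the edge variables continuous. Its mixed integer hull must project onto the convex hull of the $\alpha$-STs. The formulations in [8, 9] all have this property. Our lower bounds do not concern models that are correct only for one weight vector.

We first observe that $n\lceil\log_2(n-1)\rceil$ binary variables suffice at polynomial size, with no loss in the linear programming relaxation (LPR) bound (Theorem 1). We then prove that this is optimal up to a constant factor (Theorem 2). For each fixed $\alpha\in(0,2\pi)$, there are point sets on which a formulation of size $s\le 2^{n^{1/100}}$ needs
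$$\Omega\!\left(\frac{n\log n}{\log(2+\log_n s)}\right)$$
integer variables. If these variables are binary, it needs $\Omega(n\log n)$. In particular, a compact model cannot make do with a constant number of general integer variables per antenna. The range of angles is best possible, because no integer variables are needed for $\alpha=2\pi$.

The method of [7] turns a mixed integer formulation into a linear one, at a cost exponential in the number of integer variables. It then applies a lower bound on extension complexity. Proposition 1 shows that this route cannot give more than a linear bound here. Our proof has two parts instead.

1. A formulation with few integer variables yields a small linear program that contains a large family of $\alpha$-STs and nearly satisfies their valid inequalities.
2. On a suitable point set, every such family contains a copy of the matching problem on a complete graph with $n^{\Omega(1)}$ vertices.

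A theorem of Sinha [22] shows that these two facts are incompatible.

Section 2 fixes notation and Section 3 reviews the results we use. Section 4 gives the upper bounds and Section 5 the lower bounds. Section 6 lists open questions. Two auxiliary lemmas are proved in the appendices.

## 2. Notation

We write $[t]=\{1,\dots,t\}$ and $\log=\log_2$. The set of edges at a vertex $i$ is $\delta(i)$, the set of edges inside a vertex set $U$ is $E(U)$, and $x(S)=\sum_{e\in S}x_e$. A subset of $\delta(i)$ is *admissible* if it lies in a closed sector of angle $\alpha$ with apex $i$. Let $W_{ij}$ be the sector that starts at the ray from $i$ to $j$ and extends $\alpha$ radians anti-clockwise. Every admissible subset of $\delta(i)$ lies in some $W_{ij}$. Put $L_{ij}=\{j'\in V\setminus\{i\}: j\in W_{ij'}\}$.

Let $P(V,\alpha)\subseteq\mathbb R^E$ be the convex hull of the incidence vectors of the $\alpha$-STs. A *formulation with $k$ integer variables* is a polyhedron $Q\subseteq\mathbb R^E\times\mathbb R^d\times\mathbb R^k$ such that
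$$P(V,\alpha)=\operatorname{conv}\{\mathbf x:(\mathbf x,\mathbf y,\mathbf z)\in Q,\ \mathbf z\in\mathbb Z^k\}.$$
Its *size* is the number of inequalities that describe $Q$. Equations, continuous variables and the magnitudes of coefficients are not counted. The formulation is *binary* if $Q$ implies $\mathbf z\in[0,1]^k$. Integer edge variables are covered by adding equations $z_e=x_e$.

The incidence vector $\mathbf x$ of an $\alpha$-ST is a vertex of $P(V,\alpha)$. It therefore has a *lift* $(\mathbf x,\mathbf y,\mathbf z)\in Q$ with $\mathbf z$ integral. The *extension complexity* $\operatorname{xc}(R)$ of a polytope $R$ is the least number of inequalities of a polyhedron that has $R$ as an affine image.

## 3. IP formulations and polyhedral results from the literature

### 3.1. Formulations $\mathcal F_{xy}^*$ and $\mathcal F_x^{++}$

Let $\mathcal F_{\mathcal T}$ be the spanning tree polytope of $G$. It has extension complexity $O(n^3)$ [17]. Formulation $\mathcal F_{xy}^*$ consists of $\mathbf x\in\mathcal F_{\mathcal T}$, $\mathbf y\ge0$ and
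$$\sum_{j\ne i}y_{ij}=1\quad(i\in V),\qquad x_{ij}\le\sum_{j'\in L_{ij}}y_{ij'}\quad(i,j\in V,\ i\ne j).\tag{1}$$
Here $y_{ij}=1$ selects the sector $W_{ij}$.

Formulation $\mathcal F_x^+$ adds the lifted angular constraints to $\mathcal F_{\mathcal T}$. These bound $x(S)$, for $S\subseteq\delta(i)$, by the largest size of an admissible subset of $S$. The projection of $\mathcal F_{xy}^*$ is contained in $\mathcal F_x^+$ [8, Theorem 1].

Formulation $\mathcal F_x^{++}$ further adds the odd-cycle inequalities of the conflict graph, whose edges are the non-admissible pairs. The nonnegativity, edge and odd-cycle inequalities of a graph have an extended formulation of polynomial size [24].

### 3.2. The matching polytope

Let $\mathcal M_r$ be the convex hull of the matchings of $K_r$. By Edmonds' theorem [12], it is described by
$$\xi\ge0,\qquad \xi(\delta(u))\le1\quad(u\in[r]),\tag{2}$$
together with $\xi(E(U))\le(|U|-1)/2$ for all odd sets $U\subseteq[r]$.

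Building on Rothvoss [20], Sinha [22, Theorem 1.2] proved the following. There is an absolute constant $c_0\in(0,1)$ such that, if $2/r\le\varepsilon\le1$ and $R$ is a polytope with $\mathcal M_r\subseteq R\subseteq(1+\varepsilon)\mathcal M_r$, then $\operatorname{xc}(R)\ge\binom r{c_0/\varepsilon}$. In particular, for large $r$ and any positive integer $\nu\le r^{2/3}$,
$$\mathcal M_r\subseteq R\subseteq(1+c_0/\nu)\mathcal M_r\quad\Longrightarrow\quad\operatorname{xc}(R)\ge r^{\nu/3}.\tag{3}$$

## 4. Formulations with fewer integer variables

### 4.1. Encoding the orientations

The first result applies the standard logarithmic encoding of a disjunction (see [23]).

**Theorem 1.** *For all $\alpha$ and all $V$ with $n\ge3$, the polytope $P(V,\alpha)$ has a binary formulation of size $O(n^3)$ with $n\lceil\log(n-1)\rceil$ integer variables. It also has one of polynomial size, with the same integer variables, whose LPR bound is at least that of $\mathcal F_x^{++}$.*

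*Proof.* For each $i$, give the points $j\ne i$ distinct words $\mathbf c^{ij}\in\{0,1\}^{\lceil\log(n-1)\rceil}$. Add the equations $\mathbf z_i=\sum_j y_{ij}\mathbf c^{ij}$ to $\mathcal F_{xy}^*$, and require only $\mathbf z$ to be integral.

An integral $\mathbf z_i$ is a vertex of the cube, so exactly one $y_{ij}$ is nonzero. Thus every point selects one sector. Constraints (1) then set $x_e=0$ for each edge that leaves the sector of one of its ends, and they are redundant for the other edges. Hence $\mathbf x$ lies in a face of $\mathcal F_{\mathcal T}$ whose vertices are $\alpha$-STs. Conversely, every $\alpha$-ST arises from some choice of sectors.

Describing $\mathcal F_{\mathcal T}$ as in [17] gives size $O(n^3)$. The edge and odd-cycle inequalities are valid for $P(V,\alpha)$ and can be added at polynomial cost. After that, the relaxation projects into $\mathcal F_x^{++}$ by Section 3.1. ∎

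### 4.2. A formulation without integer variables

Some limit on size is necessary in any lower bound, as the following dynamic programming formulation in the style of [18] shows.

**Proposition 1.** $\operatorname{xc}(P(V,\alpha))=O(3^nn^4)$.

*Proof.* A state is a triple $(S,i,j)$ with $i\in S\subseteq V$ and $j\in V\setminus\{i\}$. It stands for a tree on $S$, rooted at $i$, where $i$ uses the sector $W_{ij}$. There are three kinds of rules.

- A start rule calls $(V,i_0,j)$, for a fixed $i_0$ and any $j$.
- A stop rule ends a state with $S=\{i\}$.
- A split rule replaces $(S,i,j)$ by $(S\setminus S',i,j)$ and $(S',i',j')$ and outputs the edge $\{i,i'\}$. It requires $i'\in S'\subseteq S\setminus\{i\}$, $i'\in W_{ij}$ and $i\in W_{i'j'}$.

There are $O(3^nn^4)$ rules, and complete derivations output exactly the $\alpha$-STs.

Give each rule a nonnegative variable. Require total value one on the start rules and flow conservation at each state. Let $x_e$ be the total value of the rules that output $e$. Every derivation gives a feasible solution. Given a feasible solution, build a derivation at random, choosing rules in proportion to their values. By induction on decreasing $|S|$, the expected number of uses of each rule equals its value. Hence $\mathbf x\in P(V,\alpha)$. ∎

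A binary formulation of size $s$ with $k$ integer variables gives $\operatorname{xc}(P(V,\alpha))\le2^k(s+1)$ by disjunctive programming [3]. By Proposition 1, this inequality cannot prove a superlinear bound on $k$.

## 5. Lower bounds on the number of integer variables

**Theorem 2.** *Fix $\alpha\in(0,2\pi)$. There is $c>0$ such that, for every sufficiently large $n$, some set $V$ of $n$ rational points, no three collinear, has the following property. Suppose that $P(V,\alpha)$ has a formulation of size at most $s$ with $k$ integer variables, where $1\le s\le2^{n^{1/100}}$.*

*(a) If the formulation is binary, then $k\ge c\,n\log n$.*

*(b) In all cases, $k\ge c\,n\log n/\log(2+\log_ns)$.*

Theorems 1 and 2 give the following.

**Corollary 1.** *Fix $\alpha\in(0,2\pi)$ and $\sigma>3$. In the worst case over sets of $n$ points, the least number of integer variables in a formulation of size at most $n^\sigma$ is $\Theta(n\log n)$.*

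Throughout this section, $\alpha$ is fixed and $n$ is sufficiently large.

### 5.1. The point set

Let $g\ge2$ be the least integer with $\alpha/g<2\pi-\alpha$. Put
$$N=\lfloor n/(g+8)\rfloor,\qquad \ell=\lfloor N^{1/50}\rfloor,\qquad M=\lceil2N/\ell\rceil,$$
and let $r$ be the largest even integer not exceeding $N^{1/60}$. Choose $\kappa>0$ with
$$(\ell+1)\kappa<\min\{\alpha/g,\ 2\pi-\alpha-\alpha/g\}.$$

The set $V$ contains a set $H$ of $N$ *hubs* near the origin. It also contains the following points, each with a nominal direction from the origin.

| Points | Range | Nominal direction |
|---|---|---|
| terminals $a^1_{\tau i},a^2_{\tau i},a^3_{\tau i}$ | $\tau\in[\ell]$, $i\in[M]$ | $\tau\kappa$ |
| the root $o$ | | $\alpha/g$ |
| pendant points $p_{hj}$ | $h\in H$, $2\le j\le g-1$ | $j\alpha/g$ |
| terminals $b_{\tau i}$ | $\tau\in[\ell]$, $i\in[M]$ | $\alpha+(\tau-\frac12)\kappa$ |

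We call $\tau$ the *type* of a terminal. So far there are $1+(g-1)N+4\ell M\le n$ points. Add arbitrary points in the open unit disk to reach $n$.

Place the terminals and pendant points near the unit circle. Place the root so far away that it sees all other points within an angle smaller than $\alpha$. Make the placement accurate enough that, from every hub, each point in the table is seen within less than $\kappa/8$ of its nominal direction. These conditions are open, so we may take distinct rational points with no three collinear.

The *spokes* of a hub $h$ are its edges to $o$ and to its own pendant points $p_{hj}$.

**Lemma 1.** *Let $h$ be a hub.*

*(a) The spokes of $h$, together with any edges from $h$ to terminals of a single type, are admissible.*

*(b) The spokes of $h$, together with edges from $h$ to an $a$-terminal of type $\tau$ and a $b$-terminal of type $\tau'>\tau$, are not admissible.*

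*Proof.* In (a), the nominal directions lie in $[\tau\kappa,\alpha+(\tau-\frac12)\kappa]$, where $\tau$ is the common type. The true directions therefore span less than $\alpha-\kappa/4$.

In (b), the nominal directions cut the circle into arcs. The arc from the $b$-terminal anti-clockwise to the $a$-terminal has length at most $2\pi-\alpha-\kappa/2$. Every other arc has length at most $\alpha/g+\ell\kappa<2\pi-\alpha-\kappa$. Hence all gaps between the true directions are smaller than $2\pi-\alpha$. An admissible set must leave a gap of at least $2\pi-\alpha$. ∎

Let $F$ be the face of $P(V,\alpha)$ defined by
$$x_e=1\ \text{ for every spoke } e,\qquad x(\delta(a))=1\ \text{ for every $a$-terminal } a.\tag{4}$$
This is a face because $x_e\le1$ and $x(\delta(a))\ge1$ are valid.

A *block* is an element $(h,\tau,i_1,i_2,i_3)$ of $\Omega=H\times[\ell]\times[M]^3$. It stands for the four edges from $h$ to $a^1_{\tau i_1},a^2_{\tau i_2},a^3_{\tau i_3}$ and $b_{\tau i_1}$. A *packing* is a set of $N$ blocks, one for each hub, no two of which share a terminal. Let $\mathcal P$ be the set of packings.

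A packing $A$ defines a spanning tree. Take all spokes and the edges of the blocks in $A$, and join each remaining point to the root. By Lemma 1(a), its incidence vector $\mathbf x^A$ lies in $F$.

To count packings, choose blocks for the hubs in turn. If $n_\tau$ blocks of type $\tau$ have been chosen, the next hub has $\sum_\tau(M-n_\tau)^3$ options. Since $\sum_\tau n_\tau\le N\le\ell M/2$, convexity gives at least $\ell M^3/8$ options. Thus
$$|\mathcal P|\ge(\ell M^3/8)^N.\tag{5}$$

### 5.2. Matchings inside large families of packings

Given a family $\mathcal X$ of subsets of $\Omega$, call a set *extendable* if it is contained in a member of $\mathcal X$. For $C\subseteq\Omega$, let $C_p$ contain each element of $C$ independently with probability $p$. The next lemma is a form of the container theorem of Campos and Samotij [6]. Appendix A gives a proof along their lines.

**Lemma 2.** *Let $\mathcal X$ be a nonempty family of subsets of a finite set $\Omega$. Let $0<p\le1/2$, $0<\lambda<1$ and $t=2p|\Omega|/\lambda$. There are disjoint sets $S,C\subseteq\Omega$ such that:*

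*(a) $C_p$ is extendable with probability at least $e^{-2\lambda p|\Omega|}$;*

*(b) at least $|\mathcal X|/(|\Omega|+1)^t$ members $A\in\mathcal X$ satisfy $S\subseteq A\subseteq S\cup C$.*

The following proposition is the core of the argument. Informally, half of the $\log\ell$ bits that specify a type do not suffice to decide how a typical hub is oriented. Hubs that retain two possible types can then simulate the edges of a non-bipartite graph.

**Proposition 2.** *Let $\mathcal X\subseteq\mathcal P$ satisfy $|\mathcal X|\ge\ell^{-N/2}|\mathcal P|$. There is an affine map $\xi:\mathbb R^E\to\mathbb R^{E(K_r)}$ such that:*

*(i) if $\mathbf x\ge0$, every coordinate of $\xi(\mathbf x)$ is at least $-4$;*

*(ii) for every $\mathbf x\in F$, there is $\mathbf u\in\mathcal M_r$ with $\xi(\mathbf x)\le\mathbf u$;*

*(iii) every vertex of $\mathcal M_r$ equals $\xi(\mathbf x^A)$ for some $A\in\mathcal X$.*

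*Proof.* **Step 1: a large container.** Apply Lemma 2 with $p=N^{2/5}/|\Omega|$ and $\lambda=N^{-2/5}/4$. Then $t=8N^{4/5}$, and
$$\Pr[C_p\text{ is extendable}]\ge e^{-1/2}.\tag{6}$$
Let $C^h$ be the set of blocks of $C$ with hub $h$. The set $S$ has at most one block per hub. So the number of packings $A$ with $S\subseteq A\subseteq S\cup C$ is at most $\prod_h(1+|C^h|)\le(1+|C|/N)^N$. By (5) and Lemma 2(b),
$$1+\frac{|C|}N\ge\frac{\ell M^3}{8\sqrt\ell}\,(|\Omega|+1)^{-t/N}.$$
The last factor tends to $1$. Hence $|C|\ge2\beta|\Omega|$, where $\beta=1/(20\sqrt\ell)$.

**Step 2: hubs with two types.** Call $(h,\tau)$ *rich* if $C$ contains at least $\beta M^3$ blocks with hub $h$ and type $\tau$. There are at least $\beta N\ell$ rich pairs. Discarding the largest rich type of each hub leaves at least $\beta N\ell-N\ge\beta N\ell/2$ of them.

So there are a type $\tau$ and a set $H'$ of at least $\beta N/2$ hubs with the following property: for each $h\in H'$, both $(h,\tau)$ and $(h,\tau_h)$ are rich for some $\tau_h>\tau$. Fix these types. Let $D$ be the set of blocks of $C$ with type $\tau$ and hub in $H'$. Then $|D|\ge\gamma NM^3$, where $\gamma=\beta^2/2=1/(800\ell)$.

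An *index pair* prescribes the values of two of the three indices $i_1,i_2,i_3$. There are $3M^2$ index pairs. As long as one occurs in at least one but fewer than $\gamma NM/6$ blocks of $D$, delete those blocks. At the end, $|D|\ge\gamma NM^3/2$, and each index pair that occurs in $D$ occurs at least $\gamma NM/6$ times.

We now use dependent random choice [13]. For $i\in[M]$, put
$$\Gamma(i)=\{(j,j'):(h,\tau,i,j,j')\in D\text{ for some }h\}.$$
Then $\sum_i|\Gamma(i)|\ge\gamma M^3/2$. Let $\eta=\gamma^2/(16r^2)$, and call $(i,i')$ *bad* if $|\Gamma(i)\cap\Gamma(i')|<\eta M^2$.

Choose a uniform element of $[M]^2$, and let $I$ be the set of those $i$ for which $\Gamma(i)$ contains it. Let $b(I)$ count the bad pairs in $I\times I$. We have $\mathbb E|I|^2\ge\gamma^2M^2/4$ and $\mathbb E\,b(I)\le\eta M^2$. Some choice therefore gives $|I|^2-2r^2b(I)\ge\gamma^2M^2/8$. Fix it. Then
$$|I|\ge\gamma M/3,\qquad b(I)\le|I|^2/(2r^2).$$

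**Step 3: a random copy of $K_r$.** Subdivide each edge $e=\{u,v\}$ of $K_r$, with $u<v$, into a path from $u$ to $v$ with three *links* $e_1,e_2,e_3$. There are $m_0=3\binom r2$ links. Make the following draws in order, each uniformly from the stated set.

1. For each $u\in[r]$, draw $i_u\in I$. Abort if $(i_u,i_v)$ is bad for some $u<v$.
2. For each $e=\{u,v\}$, draw $(j_e,j'_e)\in\Gamma(i_u)\cap\Gamma(i_v)$. Map the path of $e$ to the terminals $a^1_{\tau i_u},a^2_{\tau j_e},a^3_{\tau j'_e},a^1_{\tau i_v}$. The ends of each link now define an index pair that occurs in $D$.
3. For each link $f$, draw a block $\omega_f\in D$ with that index pair. This chooses a hub $h_f$ and the missing index. Call $\omega_f$ the *low* block of $f$.
4. For each link $f$, draw a block $\omega'_f\in C$ with hub $h_f$ and type $\tau_{h_f}$. This chooses three indices. Call $\omega'_f$ the *high* block of $f$, and let $b_f$ be its $b$-terminal.

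Each draw chooses a tuple of new *coordinates*, each ranging over $H$ or $[M]$. Given the earlier draws, the tuple is uniform on a subset of its full range of relative size at least $\eta$. Conditioning on the draws one at a time gives the following.

> **(∗)** Prescribe the values of $d_1$ distinct hub coordinates and $d_2$ distinct index coordinates. The probability that the experiment does not abort and produces these values is at most $(\eta N)^{-d_1}(\eta M)^{-d_2}$.

Call an outcome *good* if it does not abort and the hubs $h_f$ are distinct. The probability of aborting is less than $1/4$. By (∗), the probability of a repeated hub is at most $m_0^2/(\eta^2N)=O(r^8\ell^4/N)=o(1)$. So an outcome is good with probability at least $1/2$.

For a matching $J$ of $K_r$, define
$$B(J)=\bigcup_{e\in J}\{\omega_{e_1},\omega'_{e_2},\omega_{e_3}\}\ \cup\ \bigcup_{e\notin J}\{\omega'_{e_1},\omega_{e_2},\omega'_{e_3}\}\ \subseteq\ C.$$
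The links that receive their low blocks are pairwise disjoint in the subdivided graph.

**Step 4: all matchings are extendable at once.** We claim that, for some good outcome, $B(J)$ is extendable for every $J$. We use a second moment argument for spread distributions (compare [14]).

Suppose the claim fails. For each good outcome, select a non-extendable set $B(J)$. Let $Y$ be this random set, conditioned on the outcome being good. It has $m_0$ elements.

Fix a nonempty $S'\subseteq\Omega$. If $S'\subseteq Y$, each element of $S'$ is the low or the high block of a link. There are at most $(2m_0)^{|S'|}$ such labelings. We need only consider those in which the links are distinct and the links labeled low are pairwise disjoint. Such a labeling prescribes $|S'|$ distinct hub coordinates and $3|S'|$ distinct index coordinates. By (∗),
$$\Pr[S'\subseteq Y]\le2\left(\frac{2m_0}{\eta^4NM^3}\right)^{|S'|}\le\rho^{|S'|},\qquad\text{where }\rho=\frac{4m_0}{\eta^4NM^3}.$$

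Define
$$Z=p^{-m_0}\sum_B\Pr[Y=B]\,\mathbf 1[B\subseteq C_p].$$
Then $\mathbb EZ=1$. With $Y'$ an independent copy of $Y$,
$$\mathbb EZ^2=\mathbb E\,p^{-|Y\cap Y'|}\le\mathbb E_Y\sum_{S'\subseteq Y}p^{-|S'|}\Pr_{Y'}[S'\subseteq Y']\le(1+\rho/p)^{m_0}.$$
Our parameters give
$$\frac{m_0\rho}{p}=\frac{4m_0^2\ell}{\eta^4N^{2/5}}=O\!\left(\frac{r^{12}\ell^9}{N^{2/5}}\right)=O(N^{-1/50}).$$
Hence $\Pr[Z>0]\ge1/\mathbb EZ^2=1-o(1)$. When $Z>0$, the set $C_p$ contains a non-extendable set, so it is not extendable. This contradicts (6) and proves the claim.

**Step 5: the affine map.** Fix an outcome as in the claim. For a link $f$ whose ends are mapped to the terminals $a$ and $a'$, put
$$c_f(\mathbf x)=x_{h_fa}+x_{h_fa'}+x_{h_fb_f}.$$
For each edge $e$ of $K_r$, put
$$\xi_e(\mathbf x)=c_{e_1}(\mathbf x)+c_{e_2}(\mathbf x)+c_{e_3}(\mathbf x)-4.$$
Property (i) is immediate.

For (ii), it suffices by convexity to consider a vertex $\mathbf x$ of $F$. By Lemma 1(b), the edge $\{h_f,b_f\}$ excludes both $\{h_f,a\}$ and $\{h_f,a'\}$. So $c_f\le2$, with equality only when $h_f$ is joined to both $a$ and $a'$. The hubs are distinct, and $a$-terminals have degree one by (4). Therefore two links with a common end cannot both have value $2$.

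It follows that $\xi_e\le1$, with equality only if $(c_{e_1},c_{e_2},c_{e_3})=(2,1,2)$. It also follows that the edges $e$ with $\xi_e=1$ form a matching of $K_r$. Since $\xi(\mathbf x)$ is integral, it is at most the incidence vector of this matching.

For (iii), let $J$ be a matching and choose $A\in\mathcal X$ containing $B(J)$. Then $c_f(\mathbf x^A)=2$ if $f$ receives its low block, and $c_f(\mathbf x^A)=1$ if it receives its high block. Thus $\xi_e(\mathbf x^A)=1$ for $e\in J$, and $\xi_e(\mathbf x^A)=0$ otherwise. ∎

### 5.3. Proof of Theorem 2

In a binary formulation, a $2^{-k}$ fraction of the packings have lifts with the same $\mathbf z$. General integer variables may give a different $\mathbf z$ to each packing. The next lemma, proved in Appendix B, replaces the pigeonhole principle in that case. Its cost per variable does not depend on $k$, which is what allows a tight bound.

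**Lemma 3.** *Let $(\mathbf z^A)_{A\in\mathcal P}$ be a nonempty finite family of points of $\mathbb Z^k$. Let $q\ge2$ be an integer and $\theta=1/q$. There are $\zeta\in\mathbb Z^k$ and $\mathcal X\subseteq\mathcal P$ with $|\mathcal X|\ge(8q^2)^{-k}|\mathcal P|$ such that*
$$\zeta\in(1-\theta)\mathbf z^A+\theta\operatorname{conv}\{\mathbf z^{A'}:A'\in\mathcal P\}\qquad\text{for all }A\in\mathcal X.\tag{7}$$

*Proof of Theorem 2.* Let $Q$ be the formulation, and fix a lift $(\mathbf x^A,\mathbf y^A,\mathbf z^A)$ for each packing $A$. Put
$$\sigma=\log_ns,\qquad\nu=\lceil200(\sigma+3)\rceil,\qquad\varepsilon=c_0/\nu,\qquad q=\lceil10/\varepsilon^2\rceil,\qquad\theta=1/q.$$
Since $\sigma\le n^{1/100}$ and $r\ge n^{1/61}$, we have $\nu\le r^{2/3}$.

Let $\Delta=2$ in case (a) and $\Delta=8q^2$ in case (b). In both cases there are $\zeta\in\mathbb Z^k$ and $\mathcal X\subseteq\mathcal P$ that satisfy (7) and $|\mathcal X|\ge\Delta^{-k}|\mathcal P|$. In case (a), take the most frequent value of $\mathbf z^A$. In case (b), apply Lemma 3.

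Suppose that $\Delta^k\le\ell^{N/2}$. Then Proposition 2 supplies a map $\xi$. Consider all pairs of points $(\mathbf x,\mathbf y,\mathbf z)$ and $(\mathbf x',\mathbf y',\mathbf z')$ of $Q$ such that:

- $\mathbf x$ and $\mathbf x'$ satisfy (4), and $\mathbf x'\ge0$;
- $(1-\theta)\mathbf z+\theta\mathbf z'=\zeta$;
- $\xi(\mathbf x)$ satisfies (2).

Let $R$ be the set of the resulting vectors $\xi(\mathbf x)$. It is a polytope, and
$$\operatorname{xc}(R)\le2s+n^2\le n^{\sigma+3}.\tag{8}$$

We have $\mathcal M_r\subseteq R$. Indeed, each vertex of $\mathcal M_r$ is $\xi(\mathbf x^A)$ for some $A\in\mathcal X$. Take the lift of $A$ as the first point. By (7), a convex combination of lifts of packings serves as the second.

Next we show that $R\subseteq(1+\varepsilon)\mathcal M_r$. For any pair as above, the combination with weights $1-\theta$ and $\theta$ lies in $Q$, and its $\mathbf z$-part is integral. Hence $(1-\theta)\mathbf x+\theta\mathbf x'$ lies in $P(V,\alpha)$, and by (4) it lies in $F$. Proposition 2(ii) gives $\mathbf u\in\mathcal M_r$ with
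$$(1-\theta)\xi(\mathbf x)+\theta\xi(\mathbf x')\le\mathbf u.$$
Write $\bar\xi=\xi(\mathbf x)$. Since $\bar\xi_e\le1$ and $\xi_e(\mathbf x')\ge-4$, we get $\bar\xi_e\le u_e+5\theta$ for every $e$.

Let $U\subseteq[r]$ be odd. If $|U|\le2/\varepsilon$, then
$$\bar\xi(E(U))\le\frac{|U|-1}2\,(1+5\theta|U|)\le(1+\varepsilon)\frac{|U|-1}2.$$
If $|U|>2/\varepsilon$, then (2) gives $\bar\xi(E(U))\le|U|/2\le(1+\varepsilon)(|U|-1)/2$. By Edmonds' theorem, $\bar\xi\in(1+\varepsilon)\mathcal M_r$.

Now (3) gives $\operatorname{xc}(R)\ge r^{\nu/3}\ge n^{\nu/183}>n^{\sigma+3}$, which contradicts (8). Therefore
$$k\log\Delta>\tfrac N2\log\ell=\Omega(n\log n).$$
In case (a), $\log\Delta=1$. In case (b), $q=O((\sigma+3)^2)$, so $\log\Delta=O(\log(2+\sigma))$. ∎

## 6. Conclusions

The number of integer variables in the formulations of [8] can be lowered from $\binom n2$ to $n\lceil\log(n-1)\rceil$ at polynomial size, without weakening the LPR bound. For each fixed $\alpha<2\pi$, no compact formulation of the $\alpha$-ST polytope improves on this by more than a constant factor in the worst case. This holds whatever auxiliary variables and valid inequalities it uses.

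We made no attempt to optimize constants, and the leading constant in Corollary 1 remains open. We also do not know whether the denominator in Theorem 2(b) is needed at superpolynomial size. A third question is how the number of integer variables falls to zero as the size grows from $2^{n^{1/100}}$ to $O(3^nn^4)$.

## Appendix A. Proof of Lemma 2

For disjoint $S,C\subseteq\Omega$, let $\Phi(S,C)$ be the probability that $S\cup C_p$ is extendable. Fix an order on $\Omega$. Given $A\in\mathcal X$, start with $(S,C)=(\emptyset,\Omega)$. As long as some $\omega\in C$ satisfies
$$\Phi(S\cup\{\omega\},C\setminus\{\omega\})<(1-\lambda)\Phi(S,C),$$
remove the first such $\omega$ from $C$, and add it to $S$ if $\omega\in A$. Throughout, $S\subseteq A\subseteq S\cup C$.

Consider the potential $\Psi=(1-p)^{|\Omega|-|C|}\Phi(S,C)$, which starts at most at $1$. A step that leaves $S$ unchanged does not increase $\Psi$, because $\Phi(S,C)\ge(1-p)\Phi(S,C\setminus\{\omega\})$. A step that enlarges $S$ multiplies $\Psi$ by at most $1-\lambda$. Since $S$ is extendable, $\Psi\ge(1-p)^{|\Omega|}\ge e^{-2p|\Omega|}$. Thus $|S|\le t$.

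The final $S$ determines every step of the process, and hence the final $C$. So there are at most $(|\Omega|+1)^t$ final pairs. The most frequent one satisfies (b).

For (a), let $Y$ be $C_p$ conditioned on $S\cup C_p$ being extendable. The stopping rule gives $\Pr[\omega\in Y]\ge(1-\lambda)p$ for all $\omega\in C$. Reveal $Y$ one element at a time. Let $p_\omega$ be the conditional probability that $\omega\in Y$, given the earlier elements. Subsets of extendable sets are extendable, so $p_\omega\le p$.

Let $D(u\|p)$ be the relative entropy, in natural units, between Bernoulli distributions with means $u$ and $p$. By convexity, for $0\le u\le p$,
$$D(u\|p)\le(1-u/p)\ln\frac1{1-p}\le2(p-u).$$
The relative entropy of $Y$ with respect to $C_p$ is $\ln(1/\Phi(S,C))$. By the chain rule,
$$\ln\frac1{\Phi(S,C)}=\sum_{\omega\in C}\mathbb E\,D(p_\omega\|p)\le2\sum_{\omega\in C}(p-\Pr[\omega\in Y])\le2\lambda p|\Omega|.$$
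Finally, $C_p$ is extendable whenever $S\cup C_p$ is. ∎

## Appendix B. Proof of Lemma 3

The proof combines an integer centerpoint (see [4]) with a tilted form of the Milman–Pajor inequality [19]. An entropy proof of that inequality appears in [16]. Residue classes play a related role in [10].

We use Doignon's theorem [11]: if every $2^k$ or fewer members of a finite family of convex sets in $\mathbb R^k$ share a point of a given lattice, then all members do. The statement of the lemma is invariant under integer translations.

**Step 1: a central lattice point.** Choose $\mathcal P_1\subseteq\mathcal P$, of size at least $q^{-k}|\mathcal P|$, on which $\mathbf z^A$ is constant modulo $q$. Translate so that these points lie in $q\mathbb Z^k$.

Consider the sets $\operatorname{conv}\{\mathbf z^A:A\in\mathcal Y\}$, where $\mathcal Y\subseteq\mathcal P_1$ and $|\mathcal Y|>(1-2^{-k})|\mathcal P_1|$. Any $2^k$ such families $\mathcal Y$ have a common member. By Doignon's theorem, all these convex sets contain a common point of $q\mathbb Z^k$. Translate it to $0$. Then, for each linear function $\psi$, at least $2^{-k}|\mathcal P_1|$ members $A\in\mathcal P_1$ satisfy $\psi(\mathbf z^A)\ge0$.

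Let $K$ be the smallest face of $\operatorname{conv}\{\mathbf z^A:A\in\mathcal P_1\}$ containing $0$. Choose a linear function $\psi_0$ that vanishes on $K$ and is negative on the rest of this polytope. Given a vector $\mathbf t$, apply the last conclusion to $\psi_0+\epsilon\langle\mathbf t,\cdot\rangle$ for a sufficiently small $\epsilon>0$. This shows that
$$\mathcal P_{\mathbf t}=\{A\in\mathcal P_1:\mathbf z^A\in K,\ \langle\mathbf t,\mathbf z^A\rangle\ge0\}\quad\text{has size at least }(2q)^{-k}|\mathcal P|.\tag{9}$$
If $K=\{0\}$, take $\zeta=0$ and $\mathcal X=\mathcal P_{\mathbf 0}$. Otherwise, work in the linear span of $K$, of dimension $d\le k$. There, $0$ is an interior point of $K$.

**Step 2: a large symmetric subset.** The function $\mathbf t\mapsto\int_Ke^{\langle\mathbf t,\mathbf v\rangle}d\mathbf v$ tends to infinity with $\|\mathbf t\|$. Let $\mathbf t$ minimize it, and let $Z$ be the minimum. The gradient vanishes at $\mathbf t$, so the probability density $\mu(\mathbf v)=e^{\langle\mathbf t,\mathbf v\rangle}/Z$ on $K$ has mean $0$.

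Let $B=K\cap(-K)$. The average of two independent samples from $\mu$ has density
$$\varphi(\mathbf v)=2^dZ^{-2}e^{2\langle\mathbf t,\mathbf v\rangle}\operatorname{vol}(K\cap(2\mathbf v-K)).$$
This density is supported on $K$ and has mean $0$. It is log-concave by the Brunn–Minkowski inequality. Jensen's inequality and the nonnegativity of relative entropy give
$$\ln\varphi(0)\ge\int\varphi\ln\varphi\ge\int\varphi\ln\mu=-\ln Z.$$
Hence $\operatorname{vol}(B)\ge2^{-d}Z$.

**Step 3: a common lattice point.** For $A\in\mathcal P_{\mathbf t}$, let
$$B_A=(1-\theta/2)\mathbf z^A+(\theta/2)B\subseteq K.$$
Since $B=-B$ and $\langle\mathbf t,\mathbf z^A\rangle\ge0$, the average of $e^{\langle\mathbf t,\mathbf v\rangle}$ over $B_A$ is at least $1$. Thus
$$\int_{B_A}\mu\ge(\theta/2)^d\operatorname{vol}(B)/Z\ge(4q)^{-k}.$$
By averaging, some point belongs to $B_A$ for all $A$ in a family $\mathcal X$ of size at least $(4q)^{-k}|\mathcal P_{\mathbf t}|$. By (9), $|\mathcal X|\ge(8q^2)^{-k}|\mathcal P|$.

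Fix $A_0\in\mathcal X$ and put $\zeta=(1-\theta)\mathbf z^{A_0}$. This point is integral, because $\mathbf z^{A_0}\in q\mathbb Z^k$. For $A\in\mathcal X$, the sets $B_A$ and $B_{A_0}$ intersect, so $(1-\theta/2)(\mathbf z^{A_0}-\mathbf z^A)\in\theta B$. Consequently,
$$\zeta-(1-\theta)\mathbf z^A=(1-\theta)(\mathbf z^{A_0}-\mathbf z^A)\in\theta B\subseteq\theta K,$$
which proves (7). ∎
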